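\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Background Estimation without a Triggering Model]{Minimax Rates for Background-Intensity Estimation without a Triggering Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the background intensity of an earthquake catalog can be estimated when no model of triggering is available. Background events are Poisson, and each starts an independent cluster with an arbitrary unknown law. The cluster size has a moment of order $\gamma\in[1,2]$, and events that lag their background ancestor by more than $\ell$ occur at rate $O(\ell^{-\theta})$. For a stationary catalog of length $T$ and $\gamma=2$, the minimax $L^1$ risk has exact order $(\log T)^{-3\theta}$, and uniformly consistent estimation under clusters of duration at most $D$ is possible if and only if $D=o((\log T)^3)$. For all $\theta$ and $\gamma$, the risk is $(\log T)^{-\theta(1+\gamma_*)+o(1)}$, where $\gamma_*=\max\{\gamma,1/(1-\min\{\theta,1/2\})\}$. The upper bounds use void probabilities of random sets of times, including random Cantor sets. The lower bounds already hold for arbitrarily weak contaminations of an ETAS process.

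\medskip
\noindent\textsc{Keywords:} background intensity estimation, declustering, Poisson cluster processes, ETAS models, minimax rates, fractal percolation.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the estimation of background seismicity from a single catalog when the mechanism that produces aftershocks is unknown. We construct an estimator that needs no model for this mechanism, and we prove lower bounds that identify the optimal rate of convergence.

Our starting point is the work of Ba\~nales and Jaramillo \cite{BJ}. They estimate the background density $\rho$ of a space-time Hawkes process, keeping the triggering kernel fixed and known, and obtain a conditional consistency theorem. They leave open identifiability under non-parametric triggering, as well as convergence rates. In applications, the Hawkes form of the interaction is itself a hypothesis. Behind these questions therefore lies a more basic one: how much of a background estimate is determined by the data, and how much by the triggering model?

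The cluster representation \cite{HO}, which drives the prehistory estimates of \cite{BJ}, gives this question a precise meaning. Background events form a Poisson process with intensity $dt\,\rho(x)\,dx$, and each starts an independent finite cluster. We retain this description and let the cluster law be arbitrary. Writing $S$ for the size of a cluster and $S_\ell$ for the number of its events that occur more than $\ell$ time units after the first, we ask only that
\begin{equation}\label{eq:intro-class}
\E[S^\gamma]=O(1),\qquad \E[S_\ell]=O(\ell^{-\theta}),
\end{equation}
for some $\gamma\in[1,2]$ and $\theta>0$. When $\gamma=1$, the first condition just says that the event rate is finite. The subcritical Epidemic Type Aftershock Sequence (ETAS) model \cite{Ogata} satisfies the second with $\theta=p-1$, where $p$ is the Omori exponent.

\subsection{Existing approaches to declustering}

Window methods \cite{GK} and nearest-neighbor methods \cite{ZB} remove aftershocks by geometric rules. Zhuang, Ogata and Vere-Jones \cite{ZOV} instead assign background probabilities from a fitted ETAS model. Marsan and Lenglin\'e \cite{ML} and Fox, Schoenberg and Gordon \cite{FSG} estimate the kernel non-parametrically, while keeping the linear Hawkes structure.

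Convergence rates are available within that structure. Miscouridou and Sulem \cite{MS} study posterior concentration for the background and the kernel from repeated observations. The closest minimax result is due to Herrera-Mar\'in \cite{HM}. For temporal Hawkes processes with completely monotone kernels and tail exponent $\theta\in(0,1)$, he shows that the optimal rate for the branching ratio is $T^{-\theta/(2\theta+1)}$. The obstruction is that late aftershocks resemble background events, an effect documented for California by van der Elst \cite{vdE}. For parent intensities in superpositions of spatial Neyman--Scott models, see \cite{NS}.

Molchan \cite{Molchan} and Hainzl, Scherbaum and Beauval \cite{HSB} avoid specifying the clusters by reading the background rate from the distribution of long inter-event times. An event that follows a quiet period of length $\ell$ is a background event, up to a bias of order $\ell^{-\theta}$. A catalog of length $T$, however, only contains quiet periods of length $O(\log T)$, which leads to the scale $(\log T)^{-\theta}$. We know of no earlier minimax analysis over unrestricted cluster laws.

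\subsection{Random-probe approach}

\subsubsection{Quiet sets}
We replace the quiet interval by a sparse random set of past times, called a probe, and average over its law. The variance of the resulting statistic is governed by the clusters that meet two independent probes. These are far fewer than the clusters that meet one, so much longer windows can be examined. Analytic continuation in the density of the probe then recovers the event rate after a quiet period, even one too long ever to be observed.

Continuation from a small set near the boundary of a disc is an established technique in population recovery \cite{PSW,DOS} and trace reconstruction \cite{NP}, where it also produces cube-root exponents. We borrow it from there, together with the use of moment matching for lower bounds. In our problem the noise is unknown, dependent and possibly heavy-tailed, and the exact event times can be used to filter it. These features lead to the Cantor probes of Section~\ref{sec:percolation} and to the multiscale construction of Appendix~\ref{app:lower}.

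\subsubsection{Minimax rates}
Let $\mathcal R_T$ be the minimax $L^1$ risk for $\rho$ under \eqref{eq:intro-class} and a mild spatial regularity condition. Theorem~\ref{thm:main} shows that
\[
\mathcal R_T\asymp(\log T)^{-3\theta}\qquad\text{when }\gamma=2,
\]
which is the cube of the quiet-period scale. For every $\gamma\in[1,2]$, it gives
\begin{equation}\label{eq:phases}
\lim_{T\to\infty}\frac{-\log\mathcal R_T}{\log\log T}=
\begin{cases}
(1+\gamma)\theta,&0<\theta\le1-1/\gamma,\\[2pt]
\theta(2-\theta)/(1-\theta),&1-1/\gamma\le\theta\le1/2,\\[2pt]
3\theta,&\theta\ge1/2.
\end{cases}
\end{equation}
It also shows that, for clusters with a bounded second moment and duration at most $D$, the threshold for uniform consistency is $D=o((\log T)^3)$. Thus the background is identifiable and estimable without a triggering model, but any guarantee of polynomial accuracy must come from further assumptions.

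\medskip
Section~\ref{sec:model} specifies the model. Section~\ref{sec:construction} constructs the estimator, and Section~\ref{sec:percolation} analyzes two families of probes. Section~\ref{sec:rates} proves the main theorem and treats the ETAS example. A discussion follows in Section~\ref{sec:discussion}. The concentration estimates and the lower-bound constructions are in the appendices.

\section{Model and minimax risk}\label{sec:model}

\subsection{Poisson cluster catalogs}

Immigrants, or background events, form a Poisson process on $\R\times\R^d$ with intensity $dt\,\rho(x)\,dx$. An immigrant at $(t,x)$ independently produces finitely many descendants $(t+u_i,x_i)$, with distinct delays $u_i>0$. The law of the set $\{(u_i,x_i)\}$ is an arbitrary probability kernel in $x$, with expectation $\E_x$. A cluster consists of an immigrant, whose delay is zero, and its descendants. We observe the union of all clusters during $[0,T]$, without labels. Event times are almost surely distinct.

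The clusters $\mathbf c$ form a Poisson process, whose intensity measure $\nu$ is invariant under time shifts. A cluster meets $E\subset\R$ if one of its event times lies in $E$. For bounded Borel sets, put
\[
\Lambda(E)=\nu[\mathbf c\text{ meets }E],\qquad
\Lambda(E,E')=\nu[\mathbf c\text{ meets both }E\text{ and }E'].
\]
Then
\begin{equation}\label{eq:void}
\mathbb P[\text{no event time lies in }E]=e^{-\Lambda(E)},\qquad
\Lambda(E\cup E')=\Lambda(E)+\Lambda(E')-\Lambda(E,E').
\end{equation}

\subsection{Admissible classes}

Fix $M>0$. For $\theta>0$, $\gamma\in[1,2]$ and $D\ge1$, let $\mathcal K(\theta,\gamma,D)$ be the class of models with $\rho\in W^{1,1}(\R^d)$ and
\begin{align}
\int\E_x[S^\gamma]\,\rho(x)\,dx&\le M,\label{eq:size}\\
\Psi(\ell):=\int\E_x[S_\ell]\,\rho(x)\,dx&\le M(D/\ell)^\theta\quad\text{for all }\ell>0,\label{eq:tail}\\
\int\big(|\nabla\rho(x)|+|x|\rho(x)\big)\,dx&\le M.\label{eq:space}
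\end{align}
The minimax risk is
\[
\mathcal R_T(\theta,\gamma,D)=\inf_{\widehat\rho}\ \sup_{\mathcal K(\theta,\gamma,D)}\E\|\widehat\rho-\rho\|_{L^1},
\]
where $\widehat\rho$ ranges over all estimators based on the catalog in $[0,T]$.

By \eqref{eq:size}, the mean event rate is at most $M$. For measurable $u\ge0$, Campbell's formula therefore gives
\begin{equation}\label{eq:campbell}
\begin{gathered}
\Lambda(E)\le M|E|,\\
\nu[\mathbf c\text{ has an event at some }t\in E\text{ with delay}>u(t)]\le\int_E\Psi(u(t))\,dt.
\end{gathered}
\end{equation}

Throughout, $T$ is sufficiently large. The positive constants $c,C$, and the meaning of ``large'', may depend on $\theta,\gamma,M,d$ and on auxiliary parameters declared to be fixed. They do not depend on $T$, $D$ or the model.

\section{Random-probe construction}\label{sec:construction}

The construction has three steps. We first express the background through a deconvolution equation. We then exhibit test functions that invert this equation and compute their second moments. Finally, since these functions depend on the unknown model, we fit the equation over a finite class that approximates all of them.

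We assume $D\le(\log T)^3$, since our upper bounds are trivial otherwise. Set
\[
\vartheta=\min\{\theta,1/2\},\qquad a=\vartheta/20,\qquad \eps=T^{-a},
\]
and let $L$ be the power of two in $[(\log T)^3,2(\log T)^3)$.

\subsection{Cluster patterns}

Divide $[-L,0)$ into $L^2$ cells of length $1/L$, each closed on the left and open on the right. A \emph{pattern} is a union of cells. Let $X_t$ be the union of the cells $I$ for which $t+I$ contains an event time. Put $R=\lfloor T^{1/(20d)}\rfloor$. Let $\mathcal P$ be the partition of $\R^d$ into the cubes of side $1/R$ that tile $[-R,R)^d$, together with the complement of their union.

Each event also has an \emph{own pattern}, defined like $X_t$ at the time of the event but using only its own cluster. For a pattern $z$ and $B\in\mathcal P$, let $A(z,B)$ be the mean rate of events located in $B$ with own pattern $z$. An event whose own pattern meets $[-L,-\ell)$ has delay greater than $\ell$. Hence
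\begin{equation}\label{eq:constraints}
A\ge0,\qquad\sum_{z,B}A(z,B)\le M,\qquad
\sum_{z\cap[-L,-\ell)\ne\emptyset}\ \sum_BA(z,B)\le M(D/\ell)^\theta
\end{equation}
for $\ell=1,2,4,\dots,L$. Immigrants have empty own pattern, and a descendant with empty own pattern has delay greater than $L$. Thus
\begin{equation}\label{eq:bias}
\sum_B\Big|A(\emptyset,B)-\int_B\rho\,dx\Big|\le M(D/L)^\theta.
\end{equation}

For a function $g$ on patterns, write $P(g)=\E[g(X_0)]$ and $g_z(y)=g(y\cup z)$. For $\phi\in\{-1,1\}^{\mathcal P}$, viewed as a step function, let $Q(g,\phi)$ be the expected sum of $g(X_t)\phi(x)$ over the events $(t,x)$ with $0<t\le1$. The Mecke equation \cite[Theorem 4.1]{LP} says that, seen from one cluster, the other clusters form an independent copy of the whole process. It yields
\begin{equation}\label{eq:mecke}
Q(g,\phi)=\sum_{z,B}A(z,B)\,\phi(B)\,P(g_z).
\end{equation}
Both $P$ and $Q$ are expectations of observable quantities.

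\subsection{Probes and their cost}

Choose a window length $\ell\in\{1,2,4,\dots,L\}$, and a retention probability for each dyadic length between $1/L$ and $\ell$. Retain the dyadic subintervals of $[-\ell,0)$ with these lengths independently, each with the probability assigned to its length. Let $E^\circ$ be the set of points of $[-\ell,0)$ that lie in no discarded interval, and put
\[
E=G\cup E^\circ,\qquad G=[-1,0).
\]
The law $\xi$ of the pattern $E$ is called a \emph{probe}. Its avoidance function and its cost are
\[
f_\xi(z)=\xi[E\cap z=\emptyset],\qquad
\mathcal I(\xi)=\log\iint e^{\Lambda(E,E')}\,\xi(dE)\,\xi(dE').
\]
By \eqref{eq:void}, the function $g^\xi(y)=\int\1_{\{y\cap E=\emptyset\}}e^{\Lambda(E)}\,\xi(dE)$ satisfies
\begin{equation}\label{eq:inversion}
P\big((g^\xi)_z\big)=f_\xi(z),\qquad P\big((g^\xi)^2\big)=e^{\mathcal I(\xi)}.
\end{equation}
Thus $g^\xi$ removes the other clusters from \eqref{eq:mecke}, and the cost controls its variance.

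\subsection{The estimator}

Let $\Xi$ be the set of probes whose retention probabilities are multiples of $1/\lceil T\rceil$. For a list $\zeta=(z_i)$ of $\lceil\eps^{-4}\rceil$ patterns, put $\Lambda_\zeta(E)=\eps^3\,\#\{i:z_i\cap E\ne\emptyset\}$. Let $\mathcal G$ be the finite class of all functions
\begin{equation}\label{eq:tests}
y\longmapsto\min\Big\{\eps^{-2},\ \int\1_{\{y\cap E=\emptyset\}}e^{\Lambda_\zeta(E)}\,\xi(dE)\Big\},
\end{equation}
as $\xi$ ranges over $\Xi$ and $\zeta$ over these lists. With $N=\lfloor T/2\rfloor$, define
\[
\widehat P(g)=\frac1N\int_N^{2N}g(X_t)\,dt,\qquad
\widehat Q(g,\phi)=\frac1N\sum_{\text{events }(t,x):\,N<t\le2N}g(X_t)\phi(x).
\]
Let $\widehat A$ be the lexicographically smallest minimizer of
\begin{equation}\label{eq:objective}
A'\longmapsto\max_{g\in\mathcal G,\ \phi}\Big|\widehat Q(g,\phi)-\sum_{z,B}A'(z,B)\phi(B)\widehat P(g_z)\Big|
\end{equation}
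among arrays satisfying \eqref{eq:constraints}. Our estimator is
\[
\widehat\rho_T=\sum_{\text{cubes }B\in\mathcal P}\frac{\widehat A(\emptyset,B)}{|B|}\,\1_B.
\]
It does not depend on $\gamma$. The next result says that it fits every probe of moderate cost with polynomial accuracy.

\begin{proposition}\label{prop:fit}
For every model in $\mathcal K(\theta,\gamma,D)$, with probability at least $1-C\eps^2$,
\begin{equation}\label{eq:fit}
\sum_B\Big|\sum_z(\widehat A-A)(z,B)\,f_\xi(z)\Big|\le C\eps
\end{equation}
holds simultaneously for all $\xi\in\Xi$ with $\mathcal I(\xi)\le a\log T$.
\end{proposition}

Appendix~\ref{app:uniform} gives the proof.

\section{Percolation realization}\label{sec:percolation}

We now bound the cost of two families of probes and show how to pass from sparse probes to the full window. A cluster that meets both $E$ and $E'$ either meets $G$ or meets both $E^\circ$ and $E'^\circ$. By \eqref{eq:campbell},
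\begin{equation}\label{eq:guard}
\mathcal I(\xi)\le M+\log\E\big[e^{\Lambda(E^\circ,E'^\circ)}\big],
\end{equation}
where the expectation is over two independent copies of the probe.

\subsection{One-scale probes}

\begin{proposition}\label{prop:one}
Suppose that cells are retained with probability $s$ and all longer intervals with probability one. Then $\mathcal I(\xi)\le M+M^2/4+M\ell s^\gamma$.
\end{proposition}

\begin{proof}
Let $K$ be the number of events of a cluster in $[-\ell,0)$. The cluster meets both sets with probability at most $\min\{1,sK\}^2\le s^\gamma S^{\gamma-1}K$. The integral of $K$ over the time of the immigrant is $\ell S$. Hence $\E\Lambda(E^\circ,E'^\circ)\le M\ell s^\gamma$.

The variable $\Lambda(E^\circ,E'^\circ)$ depends on $2\ell L\le2L^2$ independent indicators. By \eqref{eq:campbell}, changing one of them changes it by at most $M/L$. The bounded-differences inequality shows that its logarithmic exponential moment exceeds its mean by at most $\frac18\cdot2L^2(M/L)^2=M^2/4$. Now use \eqref{eq:guard}.
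\end{proof}

\subsection{Cantor probes}

A large cluster is expensive for a one-scale probe even if it lasts a short time. We reduce this cost by removing gaps at many scales. Fix $n\ge3$, let $b$ be a power of two, and put
\[
\lambda_j=b^{j-2},\qquad j=0,\dots,n.
\]
Assume $1/L\le\lambda_0$ and $\lambda_n\le\ell\le L$. Dyadic intervals of length $\lambda_j$ are said to have level $j$. The \emph{Cantor probe} with parameters $s_0,\dots,s_n$ retains them with probability $s_j$, and retains intervals of all other lengths with probability one. When every $s_j$ equals $b^{\vartheta-1}$, this is a finite stage of fractal percolation of dimension $\vartheta$. The use of such sets to measure intersections is classical; see \cite{Peres}.

\begin{proposition}\label{prop:cantor}
Let $D=1$ and $\sqrt b\ge2^{n+1}(2n+3)M$. If $s_j\le\sigma:=b^{\vartheta-1}$ for all $j$, then the Cantor probe satisfies $\mathcal I(\xi)\le M+\ell/\lambda_n$.
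\end{proposition}

\begin{proof}
Since $\Psi\le M$, condition \eqref{eq:tail} gives $\Psi(u)\le Mu^{-\vartheta}$ for all $u>0$. Let $u_i(t)$ be the distance from $t$ to the left endpoint of its level-$i$ interval. Let $E'_j$ be the set of points whose intervals of levels $j,\dots,n$ are retained in the second copy, with $E'_{n+1}=[-\ell,0)$.

Consider a cluster with event times $t'\le t$, where $t\in E^\circ$ and $t'\in E'^\circ$. If they share a level-zero interval, then $t\in E^\circ\cap E'^\circ$. Otherwise, let $j\ge1$ be the lowest level at which they share an interval, with $j=n+1$ if there is none. Then $t\in E^\circ\cap E'_j$, and the event at $t$ has delay at least $t-t'>u_{j-1}(t)$. By \eqref{eq:campbell},
\begin{gather*}
\Lambda(E^\circ,E'^\circ)\le Y_0+\sum_{j=1}^{n+1}(Y_j+Y_j'),\\
Y_0=M|E^\circ\cap E'^\circ|,\qquad Y_j=\int_{E^\circ\cap E'_j}\Psi(u_{j-1}(t))\,dt,
\end{gather*}
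where $Y'_j$ is obtained by exchanging the copies. By H\"older's inequality and \eqref{eq:guard}, it suffices to prove
\begin{equation}\label{eq:holder}
\log\E\big[e^{(2n+3)Y_j}\big]\le\ell/\lambda_n,\qquad 0\le j\le n+1.
\end{equation}

Fix $j$. The variable $Y_j$ is a sum of deterministic weights over the surviving leaves of a percolation on a forest of $b$-ary trees. The retention probability at level $i$ is $s_i$ for $i<j$ and $s_i^2$ for $i\ge j$. For an interval $I$ of level $i$, let $Z_I$ be its contribution to $(2n+3)Y_j$ when $I$ and its ancestors are forced to be retained.

If $i\le j-1$, then $u_{j-1}\ge u_i$, so
\[
\frac{\E Z_I}{2n+3}\le\sigma^i\int_0^{\lambda_i}Mu^{-\vartheta}\,du\le2M\sigma^i\lambda_i^{1-\vartheta}=2Mb^{2\vartheta-2}.
\]
Passing from level $j-1$ to level $j$ multiplies this bound by at most $b\sigma=b^\vartheta$. Each later step multiplies it by at most $b\sigma^2=b^{2\vartheta-1}\le1$. For $j=0$ we start from $Mb^{-2}$ and only take steps of the latter kind. Since $3\vartheta-2\le-1/2$, in every case
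\[
\E Z_I\le2(2n+3)Mb^{-1/2}\le2^{-n}.
\]

We claim that $\log\E e^{Z_I}\le2^i\,\E Z_I\le1$ at level $i$. At level zero, $Z_I$ is deterministic. For the induction step, let the children $J$ of $I$ have retention probability $p$. Using independence and $e^x-1\le2x$ on $[0,1]$, we get
\[
\log\E e^{Z_I}=\sum_J\log\big(1+p(\E e^{Z_J}-1)\big)\le\sum_J2p\,2^{i-1}\E Z_J=2^i\,\E Z_I.
\]
There are $\ell/\lambda_n$ independent trees, so \eqref{eq:holder} follows.
\end{proof}

\subsection{Analytic continuation}

\begin{proposition}\label{prop:continuation}
Let $\delta,\sigma\in(0,1]$ and $K>0$.
\begin{enumerate}
\item[(a)] If a polynomial $F$ satisfies $|F|\le K$ on the disc $\{|1-s|\le1\}$ and $|F|\le\delta K$ on $[0,\sigma]$, then $|F(1)|\le K\delta^{\sigma/4}$.
\item[(b)] Let $\sum_z|\Delta(z)|\le K$, and let $F(s_0,\dots,s_n)=\sum_z\Delta(z)f_\xi(z)$ for the Cantor probe $\xi$ with these parameters. If $|F|\le\delta K$ on $[0,\sigma]^{n+1}$, then $|F(1,\dots,1)|\le K\delta^{(\sigma/4)^{n+1}}$.
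\end{enumerate}
\end{proposition}

\begin{proof}
In (a) we may assume $\sigma<1$. The two-constants theorem gives $|F(1)|\le K\delta^\omega$, where $\omega$ is the harmonic measure of the radial slit $[0,\sigma]$ seen from the center of the disc. Its value is $\frac2\pi\arcsin\frac{\sigma}{2-\sigma}\ge\sigma/4$; see \cite[Sections 4.3 and 4.5]{Ransford}.

For (b), fix $z$ and define, for each interval $I$ of level $j$,
\[
v_I=1-s_j+s_jh_I=h_I+(1-h_I)(1-s_j).
\]
Here $h_I=\1_{\{z\cap I=\emptyset\}}$ at level zero, and otherwise $h_I$ is the product of $v_J$ over the children of $I$. Then $f_\xi(z)$ is $\1_{\{z\cap G=\emptyset\}}$ times the product of $v_I$ over level $n$.

Suppose that one variable $s_j$ is complex with $|1-s_j|\le1$, and that the others lie in $[0,1]$. At level $j$ we have $h_I\in[0,1]$, so the second expression gives $|v_I|\le1$. The first expression preserves this bound at higher levels. Hence $|F|\le K$. Applying (a) to $s_0,\dots,s_n$ in turn proves (b).
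\end{proof}

\section{Minimax rates}\label{sec:rates}

Define
\[
\gamma_*=\max\Big\{\gamma,\frac1{1-\vartheta}\Big\}\in(1,2].
\]

\subsection{Heuristic considerations}

The following account explains the exponents and is not used in the proofs. Probes of cost up to a small multiple of $\log T$ can be evaluated with error $T^{-c}$. Continuation from density $s$ to density one turns this error into $T^{-cs}$, so we need $s$ of order at least $1/\log T$. A one-scale probe of density $s$ costs about $\ell s^\gamma$. A Cantor probe has density $s\approx\lambda_n^{\vartheta-1}$ and costs about $\ell s^{1/(1-\vartheta)}$. The better of the two reaches windows of length $\ell\approx(\log T)^{1+\gamma_*}$, where the bias is $\ell^{-\theta}$.

\subsection{Indistinguishable catalogs}

The next result shows that longer clusters cannot be resolved by any method. The models in it are obtained by adding independent clusters to an arbitrary reference model.

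\begin{proposition}\label{prop:lower}
Fix $\delta\in(0,1]$. Take a reference model, possibly empty, that satisfies \eqref{eq:size}--\eqref{eq:space} with $M/2$ in place of $M$. For large $T$ there are two models in $\mathcal K(\theta,\gamma,D)$, each the superposition of the reference model and an independent cluster process of mean event rate at most $\delta$, whose laws on $[0,T]$ are within $C/T$ in total variation. Their backgrounds $\rho_+,\rho_-$ can be chosen as follows.
\begin{enumerate}
\item[(a)] In general, the added clusters have delays at most $\delta(\log T)^3$, and
\[
\Big|\int(\rho_+-\rho_-)\,dx\Big|\ge c\min\big\{1,D/(\log T)^3\big\}^\theta.
\]
\item[(b)] If $D=1$ and $\gamma_*<2$, one may instead arrange that
\[
\Big|\int(\rho_+-\rho_-)\,dx\Big|\ge c\big[(\log T)^{1+\gamma_*}(\log\log T)^{2\gamma_*}\big]^{-\theta}.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:lower} gives the construction.

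\subsection{Optimal rates and the consistency threshold}

\begin{theorem}\label{thm:main}
Let $\theta>0$ and $\gamma\in[1,2]$.
\begin{enumerate}
\item[(i)] For large $T$, uniformly in $D\ge1$,
\[
\mathcal R_T(\theta,2,D)\asymp\min\Big\{1,\frac D{(\log T)^3}\Big\}^\theta.
\]
\item[(ii)] As $T\to\infty$,
\[
\mathcal R_T(\theta,\gamma,1)=(\log T)^{-\theta(1+\gamma_*)+o(1)}.
\]
\item[(iii)] Consider the models that satisfy \eqref{eq:size} with $\gamma=2$ and \eqref{eq:space}, and whose delays are at most $D_T\ge1$. The minimax $L^1$ risk over this class tends to zero if and only if $D_T=o((\log T)^3)$.
\end{enumerate}
\end{theorem}

Part (ii) is \eqref{eq:phases}. It extends to every fixed $D$ by changing $M$.

\begin{proof}
If two laws are at total variation distance $v$, any estimator has risk at least $\frac12(1-v)\|\rho_+-\rho_-\|_{L^1}$ under one of them. Proposition~\ref{prop:lower}(a) therefore gives the lower bound in (i), and in (ii) when $\gamma_*=2$. Part (b) gives the remaining lower bound in (ii).

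We turn to the upper bounds. The zero estimator has loss at most $M$, so we may assume $D\le(\log T)^3$ and use $\widehat\rho_T$. Its loss is always at most $2M$, so the exceptional event of Proposition~\ref{prop:fit} contributes at most $C\eps^2$ to the risk. We work outside this event.

Let $\phi(B)\in\{-1,1\}$ be a sign of $(\widehat A-A)(\emptyset,B)$, and put
\[
\Delta(z)=\sum_B\phi(B)(\widehat A-A)(z,B).
\]
The Poincar\'e inequality on cubes, \eqref{eq:space} and \eqref{eq:bias} give
\begin{equation}\label{eq:loss}
\|\widehat\rho_T-\rho\|_{L^1}\le\Delta(\emptyset)+M(D/L)^\theta+C/R.
\end{equation}
Both arrays satisfy \eqref{eq:constraints}, so
\begin{equation}\label{eq:delta}
\sum_z|\Delta(z)|\le2M,\qquad\sum_{z\cap[-L,-\ell)\ne\emptyset}|\Delta(z)|\le2M(D/\ell)^\theta.
\end{equation}
Rounding the parameters of a probe down to the grid preserves the cost bounds in Propositions~\ref{prop:one} and~\ref{prop:cantor}. It changes $f_\xi$ by at most $2L^2/T\le\eps$, since there are at most $2L^2$ intervals. Consequently,
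\begin{equation}\label{eq:small}
\Big|\sum_z\Delta(z)f_\xi(z)\Big|\le C\eps
\end{equation}
whenever one of those cost bounds is at most $a\log T$.

We first use one-scale probes. Let $n_\ell(z)$ be the number of cells of $z$ in $[-\ell,0)$, and set
\[
F_\ell(s)=\sum_{z\cap G=\emptyset}\Delta(z)(1-s)^{n_\ell(z)}.
\]
For $s\in[0,1]$, this is the sum in \eqref{eq:small} for the probe of Proposition~\ref{prop:one}. We have $F_L(1)=\Delta(\emptyset)$. The polynomial $F_1$ is constant, so $|F_1(1)|=|F_1(0)|\le C\eps$. For dyadic $\ell<L$, \eqref{eq:delta} gives
\[
|F_{2\ell}-F_\ell|\le K_\ell:=4M(D/\ell)^\theta\qquad\text{on }\{|1-s|\le1\}.
\]
Put $\sigma_\ell=\min\{1,(a\log T/(4M\ell))^{1/\gamma}\}$. By Proposition~\ref{prop:one} and \eqref{eq:small},
\[
|F_{2\ell}-F_\ell|\le C\eps\le\sqrt\eps\,K_\ell\qquad\text{on }[0,\sigma_\ell].
\]
With $L_\gamma=(\log T)^{1+\gamma}$, Proposition~\ref{prop:continuation}(a) yields
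\[
|F_{2\ell}(1)-F_\ell(1)|\le K_\ell\,\eps^{\sigma_\ell/8}\le K_\ell\Big(\eps^{1/8}+e^{-c(L_\gamma/\ell)^{1/\gamma}}\Big).
\]
The sum of $x^\theta e^{-cx^{1/\gamma}}$ over a geometric progression of ratio two is bounded uniformly in the progression. Summing over $\ell$ therefore gives
\begin{equation}\label{eq:upper-one}
\Delta(\emptyset)\le C\big(D/(\log T)^{1+\gamma}\big)^\theta.
\end{equation}
Together with \eqref{eq:loss}, the case $\gamma=2$ completes (i).

Now let $D=1$ and fix $n\ge3$. Let $b$ and $k$ be the largest powers of two with
\[
b^{(1-\vartheta)(n+2)}\le\log T,\qquad k\le\tfrac a2\log T.
\]
Put $\ell=kb^{n-2}$ and $\sigma=b^{\vartheta-1}$. Since $b^{n+2}\le(\log T)^2$, we have $\ell\le L$ and $b^2\le L$. For large $T$, Proposition~\ref{prop:cantor} bounds the cost of every Cantor probe with parameters in $[0,\sigma]^{n+1}$ by $M+k\le a\log T$. Apply Proposition~\ref{prop:continuation}(b) with $K=2M$ and $\delta=\sqrt\eps$. Since $\sigma^{n+1}\log T\ge b^{1-\vartheta}$, we obtain
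\[
\Big|\sum_{z\cap[-\ell,0)=\emptyset}\Delta(z)\Big|\le2M\exp\{-c\,b^{1-\vartheta}\}.
\]
The right-hand side is smaller than every negative power of $\log T$. By \eqref{eq:delta}, the sum differs from $\Delta(\emptyset)$ by at most $2M\ell^{-\theta}$. Hence
\[
\Delta(\emptyset)\le C(\log T)^{-\theta\left(1+\frac{n-2}{(n+2)(1-\vartheta)}\right)}.
\]
As $n$ is arbitrary, this bound, \eqref{eq:upper-one} and \eqref{eq:loss} complete (ii).

The class in (iii) is contained in $\mathcal K(1,2,D_T)$, so sufficiency follows from (i). If $D_T\ge\delta(\log T)^3$ along a sequence, Proposition~\ref{prop:lower}(a), with $\theta=1$ and the empty reference model, bounds the risk away from zero along that sequence.
\end{proof}

\subsection{ETAS compatibility}

We finish by checking the assumptions for the model of \cite{BJ}. Magnitudes $r\ge M_u$ are independent, and $r-M_u$ is exponential with rate $\beta_{\mathrm{GR}}$. An event has a Poisson number of children with mean $Ke^{\alpha(r-M_u)}$. Their lags are independent, with tail $(c_0/(u+c_0))^{p-1}$ for some $c_0>0$ and $p>1$. The spatial kernel plays no role here.

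\begin{proposition}\label{prop:etas}
Suppose that the branching ratio $\mathfrak n$ is less than one, that $\rho\in W^{1,1}$ has a finite first moment, and that $\alpha\gamma<\beta_{\mathrm{GR}}$. Then the stationary ETAS model belongs to $\mathcal K(p-1,\gamma,1)$ for all sufficiently large $M$.
\end{proposition}

\begin{proof}
Generation $j$ has mean size $\mathfrak n^j$, and each of its delays is a sum of $j$ lags. A union bound gives
\[
\Psi(\ell)\le\|\rho\|_{L^1}\sum_{j\ge1}\mathfrak n^j\,j\,(c_0j/\ell)^{p-1}=O(\ell^{-(p-1)}).
\]
The number of children has a finite moment of order $\gamma$ because $\alpha\gamma<\beta_{\mathrm{GR}}$. The size $S$ is the first passage time below zero of a random walk whose steps are offspring numbers minus one. A walk with negative drift and steps in $L^\gamma$ has its passage time in $L^\gamma$ \cite{Gut}. This proves \eqref{eq:size}.
\end{proof}

Thus $\widehat\rho_T$ converges on ETAS data without using the ETAS structure. After increasing $M$, the ETAS model may also serve as the reference in Proposition~\ref{prop:lower}. Recording magnitudes does not affect that proposition, since the added events can carry independent Gutenberg--Richter marks.

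\section{Discussion}\label{sec:discussion}

Under Omori-type tails, a catalog determines its background intensity to within a power of $\log T$, and Theorem~\ref{thm:main} identifies that power. Quiet periods alone do not attain it. The exponent improves with the moments of the cluster size only up to the second. Subsection~\ref{app:light} shows that higher moments leave the rate unchanged, and that even an exponential moment does not permit a polynomial rate.

The results have some limitations. For $\gamma<2$ we determine the exponent, but not the exact order of the risk. The estimator uses $\theta$, $D$ and $M$, and the linear program \eqref{eq:objective} is too large to serve as a practical algorithm. The lower bounds concern stationary catalogs with an unobserved past, whereas \cite{BJ} starts from an empty history.

A natural next problem is to find efficient estimators based on probes. Another is to determine the rate for branching models in which every event reproduces by the same unknown, possibly non-Poisson, law. These lie between the Hawkes class and the class considered here.

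\appendix

\section{Uniform convergence over the test class}\label{app:uniform}

This appendix proves Proposition~\ref{prop:fit}. We first control the empirical averages over $\mathcal G$. We then show that $\mathcal G$ contains an approximation of $g^\xi$ for every model. The comparison of the fitted and true arrays is the usual minimum-distance argument \cite{Yatracos}.

\subsection{Empirical averages}

Let $Z$ be the maximum of $|\widehat P(g_z)-P(g_z)|$ and $|\widehat Q(g,\phi)-Q(g,\phi)|$ over $g\in\mathcal G$, patterns $z$ and signs $\phi$. The logarithm of the number of these quantities is at most
\[
C\big(L^2\eps^{-4}+\log|\Xi|+|\mathcal P|\big)\le T^{1/4},
\]
because $\eps^{-4}\le T^{1/10}$, $\log|\Xi|\le C\log T\log L$ and $|\mathcal P|\le CT^{1/10}$.

Each empirical quantity is an average of $N$ contributions from the blocks $(j,j+1]$, and each contribution is bounded by $\eps^{-2}$ in absolute value. For $\widehat Q$, this holds because $g$ vanishes on patterns that meet $G$, so at most one event in a block contributes.

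Delete all events with delay greater than $\sqrt T$. The contribution of block $j$ changes only if an event in $[j-L,j+1]$ is deleted. This event does not depend on $g,z,\phi$, and its probability is at most
\[
(L+1)\Psi(\sqrt T)\le CT^{-\theta/4}.
\]
Deleting these events, both in the averages and in their means, therefore changes $\E Z$ by at most $C\eps^{-2}T^{-\theta/4}$.

After deletion, block $j$ depends only on the clusters with immigrants in $[j-L-\sqrt T,j+1]$. Blocks in one residue class modulo $\lceil2\sqrt T\rceil$ are thus independent, and each class has at least $c\sqrt T$ members. Hoeffding's maximal inequality, applied to each class, bounds the expected maximal deviation by $C\eps^{-2}(T^{1/4}/\sqrt T)^{1/2}$. Altogether,
\[
\E Z\le C\eps^{-2}\big(T^{-\theta/4}+T^{-1/8}\big)\le C\eps^{-2}T^{-\vartheta/4}=C\eps^3.
\]
Hence $Z\le\eps$ with probability at least $1-C\eps^2$.

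On this event, \eqref{eq:mecke} shows that the objective \eqref{eq:objective} is at most $(1+M)\eps$ at $A$, and hence also at $\widehat A$. Subtracting, and replacing $\widehat P$ by $P$, we get
\begin{equation}\label{eq:fitted}
\sum_B\Big|\sum_z(\widehat A-A)(z,B)P(g_z)\Big|\le(2+4M)\eps\qquad\text{for all }g\in\mathcal G.
\end{equation}

\subsection{Approximation of the inverting functions}

We claim that some list $\zeta$ satisfies
\begin{equation}\label{eq:net}
|\Lambda_\zeta(E)-\Lambda(E)|\le\eps\qquad\text{for all patterns }E.
\end{equation}
We use Maurey's sampling argument \cite{Pisier}. Put $\lambda=\Lambda([-L,0))\le ML$ and $m=\lfloor\lambda\eps^{-3}\rfloor\le\eps^{-4}$. Draw $m$ independent clusters from the normalized restriction of $\nu$ to clusters that meet $[-L,0)$. Record their patterns in this window, and complete the list with empty patterns.

The mean of $\Lambda_\zeta(E)$ is within $\eps^3$ of $\Lambda(E)$. There are $2^{L^2}$ patterns, so the expected maximal deviation from the mean is at most $C\eps^3L\sqrt m\le C(\eps L)^{3/2}=o(\eps)$. This proves \eqref{eq:net}.

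Fix such a list, and let $\xi\in\Xi$ have $e^{\mathcal I(\xi)}\le\eps^{-1}$. Let $\widetilde g$ be the integral in \eqref{eq:tests}, and put $g=\min\{\eps^{-2},\widetilde g\}\in\mathcal G$. Then $e^{-\eps}g^\xi\le\widetilde g\le e^\eps g^\xi$, and \eqref{eq:inversion} gives
\[
|P(\widetilde g_z)-f_\xi(z)|\le C\eps,\qquad P(\widetilde g^{\,2})\le C\eps^{-1}.
\]
Enlarging a pattern decreases $\widetilde g$. Therefore, for every $z$,
\[
0\le P(\widetilde g_z)-P(g_z)\le P\big((\widetilde g-\eps^{-2})_+\big)\le\eps^2P(\widetilde g^{\,2})\le C\eps.
\]
Thus $|P(g_z)-f_\xi(z)|\le C\eps$ uniformly in $z$. Since $\sum_{z,B}|(\widehat A-A)(z,B)|\le2M$, inequality \eqref{eq:fitted} implies \eqref{eq:fit}. This completes the proof of Proposition~\ref{prop:fit}.

\section{Construction of indistinguishable catalogs}\label{app:lower}

This appendix proves Proposition~\ref{prop:lower}. We add two components to the reference model. The first, the signal, differs between the two hypotheses but has many matching moments. The second, the mask, is common to both and hides the remaining difference. The left-hand sides of \eqref{eq:size}--\eqref{eq:space} are subadditive under superposition. It suffices that each component satisfy these conditions with $M/4$ and have event rate at most $\delta/2$. Put $k=\lceil2\log T\rceil$.

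\subsection{Box clusters}

Let $\chi$ be the standard Gaussian density on $\R^d$. A \emph{box cluster} with interval $J$ and amplitude $y\ge0$ consists of a Poisson number of independent events, with mean $y$. Their times are uniform on $J$ and their locations have density $\chi$. Its earliest event is the immigrant, and empty clusters are discarded.

A shift-invariant Poisson process of box clusters with finite event rate is a model in the sense of Section~\ref{sec:model}. Its background is $\chi$ times the rate of nonempty clusters. In particular, \eqref{eq:space} holds with $M/4$ when the event rate is small enough.

Finite signed measures on locally finite configurations form a commutative Banach algebra. The product is the convolution induced by superposition, the norm $\|\cdot\|$ is total variation, and the unit $1$ is the law of the empty configuration. Probability laws have norm one. If $U_J$ is the law of one event with distribution $\mathrm{Unif}(J)\otimes\chi$, then a box cluster has law $e^{y(U_J-1)}$.

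\subsection{The signal}

Fix an integer $q\ge2$ and $y_0\in(0,1]$. We construct a signed measure $w$ on $[0,y_0k^2]$ such that
\begin{equation}\label{eq:w}
\int y^j\,w(dy)=0\quad(0\le j<k),\qquad\int(1+y^q)\,|w|(dy)\le C,\qquad\int e^{-y}\,w(dy)\ge c,
\end{equation}
with constants independent of $k$. The use of square interpolation nodes follows Borwein, Erd\'elyi and K\'os \cite{BEK}.

Let $\mathcal N$ consist of $1,4,\dots,k^2$ and the first $q+1$ positive integers that are not squares. Set
\[
w=\delta_0-\sum_{x\in\mathcal N}w_x\,\delta_{y_0x},\qquad w_x=\prod_{x'\in\mathcal N\setminus\{x\}}\frac{x'}{x'-x}.
\]
Lagrange interpolation at zero gives the first property in \eqref{eq:w}. At $x=i^2$, the other squares contribute to $|w_x|$ the factor
\[
\prod_{j\le k,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2,
\]
and the nonsquares contribute at most $Ci^{-2q-2}$. At each of the nonsquares, $w_x$ is bounded in $k$ because $\prod_{j\ge1}(1-x/j^2)$ converges to a nonzero limit. This proves the second property.

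For the third, let $\mathsf e_x$ be independent standard exponential variables. The distribution function of a sum of exponentials with distinct rates gives
\[
\int e^{-y}\,w(dy)=\mathbb P\Big[\sum_{x\in\mathcal N}\mathsf e_x/x\le y_0\Big].
\]
This is at least the corresponding probability for $k=\infty$. That probability is positive: a far tail of the series has arbitrarily small mean, and the finitely many other terms are independently small with positive probability.

Given a length $\tau\in[1,T]$, the signal under hypothesis $\pm$ consists of box clusters with interval $[s,s+\tau]$ and amplitude $y$. The pairs $(s,y)$ have intensity
\[
\kappa\,ds\,w_\pm(dy),\qquad\kappa=c_1\min\{1,D/\tau\}^\theta,
\]
where $w=w_+-w_-$ is the Jordan decomposition. By \eqref{eq:w}, the signal satisfies $\int\E_x[S^q]\rho\,dx\le C\kappa$ and $\Psi(\ell)\le C\kappa\1_{\{\ell<\tau\}}$. It is therefore admissible for a small constant $c_1\le1$. The two background masses differ by
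\begin{equation}\label{eq:gap}
\kappa\Big|\int(1-e^{-y})\,w(dy)\Big|\ge c\min\{1,D/\tau\}^\theta.
\end{equation}

Write $U_s=U_{[s,s+\tau]}$ and $W_s=\int e^{y(U_s-1)}\,w(dy)$. Only $s\in[-\tau,T]$ can affect the observations. This part of the signal has law $e^{\Gamma_\pm}$, where
\[
\Gamma_\pm=\kappa\int_{-\tau}^T\!\int\big(e^{y(U_s-1)}-1\big)\,w_\pm(dy)\,ds.
\]
Since $w$ has total mass zero, $\Gamma_+-\Gamma_-=\kappa\int_{-\tau}^TW_s\,ds$. Moreover,
\[
e^{\Gamma_+}-e^{\Gamma_-}=(\Gamma_+-\Gamma_-)\int_0^1e^{v\Gamma_++(1-v)\Gamma_-}\,dv,
\]
and the last integral is a probability law. If the mask has law $\mathsf M$, the distance between the two observed laws is consequently at most
\begin{equation}\label{eq:tv}
2T\sup_s\|\mathsf M\,W_s\|.
\end{equation}
It remains to choose $\tau$ and the mask so that $\|\mathsf MW_s\|\le Ce^{-k}$ for all $s$.

Fix $s$ and write $U=U_s$. Taylor's formula and the vanishing moments of $w$ give
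\[
W_s=(U-1)^kV,\qquad V=\int\!\int_0^y\frac{(y-v)^{k-1}}{(k-1)!}\,e^{v(U-1)}\,dv\,w(dy),
\]
so that
\begin{equation}\label{eq:V}
\|V\|\le C\frac{(y_0k^2)^k}{k!}\le C(ey_0k)^k.
\end{equation}

\subsection{A Poisson mask}

For part (a), the mask consists of single events with intensity $r\,dt\,\chi(x)\,dx$, where $r>0$ is a small constant. Its law has $e^{r\tau(U-1)}$ as a convolution factor, the other factor being a probability law. If $Y$ is Poisson with mean $\lambda$, expansion in powers of $U$ gives
\[
\|e^{\lambda(U-1)}(U-1)\|\le\E|Y/\lambda-1|\le\lambda^{-1/2}.
\]
Applying this $k$ times with $\lambda=r\tau/k$, and using \eqref{eq:V}, we find
\[
\|\mathsf MW_s\|\le C(ey_0k)^k\Big(\frac k{r\tau}\Big)^{k/2}=Ce^{-k}\qquad\text{for }\tau=e^4y_0^2k^3/r.
\]
Choose the constant $y_0$ so small that $\tau\le\delta(\log T)^3$. Then \eqref{eq:gap} and \eqref{eq:tv} prove (a).

\subsection{A multiscale mask}

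For part (b), we have $1<\gamma_*<2$, $\gamma_*\ge\gamma$ and $\gamma_*(1-\theta)\ge1$. The mask now uses large clusters. Condition \eqref{eq:tail} restricts their duration, so we fill the gaps between them with smaller clusters at successive scales.

Take $y_0=1$, and fix an integer $b$ with $b^{\gamma_*-1}\ge128$ and $b^\theta\ge16$. Set
\[
H=49e^2k,\qquad\ell_0=\big(H(\log k)^2\big)^{\gamma_*},\qquad\tau=k\ell_0,\qquad\ell_m=\ell_0b^{-m},\qquad H_m=H(8/b)^m.
\]
Let $m_*$ be the least integer with $(4/b)^{m_*}\le1/H$. Note that $H_m\ge1$ for $m<m_*$.

Independently for each $0\le m<m_*$, place boxes $[u,v]$ according to a Poisson process with intensity
\[
b\,\ell_{m+1}^{-2}\,\1_{\{0<v-u\le\ell_m\}}\,du\,dv.
\]
Their rate per unit time is $b^3/\ell_m$. Each box carries a box cluster whose amplitude is the sum of $k$ independent variables, uniform on $[0,H_m/j]$ for $j=1,\dots,k$. The amplitude is at most $H_m(1+\log k)$.

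\smallskip
\noindent\emph{Admissibility.} A Poisson variable with mean at most $y$, where $y\ge1$, has $\gamma_*$-th moment at most $2y^{\gamma_*}$. Hence the mask satisfies
\begin{align*}
\int\E_x[S^{\gamma_*}]\rho\,dx&\le\frac{2b^3\big(H(1+\log k)\big)^{\gamma_*}}{\ell_0}\sum_{m\ge0}\big(8^{\gamma_*}b^{1-\gamma_*}\big)^m,\\
\sup_{\ell>0}\ell^\theta\Psi(\ell)&\le\sum_{m<m_*}\ell_m^\theta\,\frac{b^3}{\ell_m}\,H_m(1+\log k)\le\frac{b^3H(1+\log k)}{\ell_0^{1-\theta}}\sum_{m\ge0}\big(8b^{-\theta}\big)^m.
\end{align*}
Both series have ratio at most $1/2$, and both prefactors tend to zero. The mask is therefore admissible for large $T$.

\smallskip
\noindent\emph{Covering the signal interval.} Divide $[s,s+\tau]$ into $k$ intervals of length $\ell_0$, and call them pending at level zero. Given an interval $J$ pending at level $m<m_*$, with $|J|\le\ell_m$, proceed as follows.
\begin{enumerate}
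\item If $|J|<2\ell_{m+1}$, pass its two halves to level $m+1$.
\item Otherwise, look for a level-$m$ box whose left endpoint lies in the first $\ell_{m+1}$ units of $J$ and whose right endpoint lies in the last $\ell_{m+1}$ units. If there is one, select the leftmost and pass on the two remaining pieces of $J$.
\item If there is none, record a failure and pass on $b$ equal pieces of $J$.
\end{enumerate}
All pieces passed on have length at most $\ell_{m+1}$. Pending intervals have disjoint interiors and depend only on boxes of earlier levels. Conditionally on those levels, the searches at level $m$ fail independently, each with probability $e^{-b}$.

Let $N_m$ and $N_m^{\mathrm f}$ be the numbers of pending intervals and failures at level $m$. Then $N_{m+1}\le2N_m+bN_m^{\mathrm f}$, and the conditional mean of $\exp(bN_m^{\mathrm f})$ is at most $2^{N_m}$. On $\{N_m\le4^mk\}$, Markov's inequality bounds the conditional probability of $\{bN_m^{\mathrm f}>2\cdot4^mk\}$ by $e^{-4^mk}$. Hence, with probability at least $1-2e^{-k}$,
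\begin{equation}\label{eq:cover}
N_m\le4^mk\qquad\text{for all }m\le m_*.
\end{equation}

Let $J_i$ be the selected boxes and $m_i$ their levels. Together with the intervals pending at level $m_*$, they partition $[s,s+\tau]$. Therefore
\begin{equation}\label{eq:split}
U-1=\sum_ip_i(U_{J_i}-1)+p_*(U_*-1),\qquad p_i=|J_i|/\tau\le b^{-m_i}/k,
\end{equation}
where $U_*$ is a probability law and $p_*$ is the uncovered fraction. Put $t_i=2p_i/H_{m_i}\le2\cdot8^{-m_i}/(kH)$. On the event \eqref{eq:cover},
\begin{equation}\label{eq:weights}
p_*\le(4/b)^{m_*}\le\frac1H,\qquad\max_it_i\le\frac2{kH},\qquad\sum_it_i\le\frac4H.
\end{equation}

\smallskip
\noindent\emph{Smoothing.} Condition on the intervals of all boxes. The conditional law of the mask has the convolution factor $\prod_iB_i$, where
\[
B_i=\prod_{j=1}^k\frac j{H_{m_i}}\int_0^{H_{m_i}/j}e^{y(U_{J_i}-1)}\,dy.
\]
Multiplying the $j$th factor by $U_{J_i}-1$ gives $j/H_{m_i}$ times a difference of two probability laws. Consequently,
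\[
\|B_i(U_{J_i}-1)^j\|\le j!\,(2/H_{m_i})^j,\qquad0\le j\le k.
\]
Expand the $k$th power of \eqref{eq:split} by the multinomial theorem, and use $\|U_*-1\|\le2$. Writing $[x^k]$ for the coefficient of $x^k$, we get
\[
\Big\|(U-1)^k\prod_iB_i\Big\|\le k!\,[x^k]\Big(e^{2p_*x}\prod_i\frac1{1-t_ix}\Big).
\]
This power series has nonnegative coefficients. Evaluate it at $x=kH/4$, where $t_ix\le1/2$. By \eqref{eq:weights}, the right-hand side is at most
\[
k!\,x^{-k}\exp\Big\{2p_*x+2x\sum_it_i\Big\}\le\big(4e^{5/2}/H\big)^k\le(49/H)^k.
\]
Outside the event \eqref{eq:cover}, we use $\|W_s\|\le C$. Averaging over the intervals and applying \eqref{eq:V} gives
\[
\|\mathsf MW_s\|\le C(49ek/H)^k+Ce^{-k}\le Ce^{-k}.
\]
Since $\tau\asymp(\log T)^{1+\gamma_*}(\log\log T)^{2\gamma_*}$, equations \eqref{eq:gap} and \eqref{eq:tv} prove (b). This completes the proof of Proposition~\ref{prop:lower}.

\subsection{Lighter tails}\label{app:light}

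The integer $q$ in \eqref{eq:w} was arbitrary, and the Poisson mask has clusters of size one. Hence Theorem~\ref{thm:main}(i) and (iii) remain true when \eqref{eq:size} is imposed with any fixed exponent larger than two.

Finally, suppose that \eqref{eq:size} is replaced by $\int\E_x[e^S]\rho\,dx\le M$. Take $D=1$, a fixed $k\ge4$, $\tau=T^{4/k}$ and
\[
w=\sum_{j=0}^k(-1)^j\binom kj\delta_j.
\]
This measure annihilates polynomials of degree less than $k$, and $\int e^{-y}w(dy)=(1-e^{-1})^k$. The amplitudes are bounded, so the signal and the Poisson mask are admissible for small $c_1$ and $r$. The same calculation gives $\|\mathsf MW_s\|\le C_k\tau^{-k/2}=C_kT^{-2}$. The minimax risk is thus at least $c_kT^{-4\theta/k}$ for every $k$, which excludes every polynomial rate.

\end{document}
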